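# A Short Proof of Asymptotic Normality in Kernel Regression for Functional Spatial Data with Responses Missing at Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the central limit theorem of Alshahrani, Almanjahie, Benchikh, Fetitah, and Attouch for kernel regression on a stationary mixing field, with functional regressors, i.i.d. errors, and responses missing at random. Two telescoping identities replace the blocking construction. Unbounded responses are covered, given a moment of order greater than two and local bounds on conditional moments, including those of products. The printed theorem needs some corrections, which we specify. In particular, the mixing exponent $\gamma$, the lattice dimension $N$, and the joint small ball exponent $1+1/a$ must satisfy $\gamma\ge N(a+1)-1$. The original proof uses this inequality tacitly, and it is automatic when $N=1$. We give a counterexample for every admissible triple $(N,a,\gamma)$ that violates it.

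## 1. Introduction

Environmental and geophysical surveys often record a curve at each site of a network, together with a scalar response that is sometimes lost. Kernel regression is a basic tool for relating the two, and its theory for functional regressors is presented in [1]. Asymptotic normality for mixing time series was proved in [2]. Spatial samples were studied in [3], and ergodic samples with responses missing at random (MAR) in [4]. The authors of [5] combined spatial dependence with MAR responses. Their main result, [5, Theorem 2], is the asymptotic normality of the kernel estimator.

The proof in [5] follows the blocking method of [6]; see also [7]. It tunes three auxiliary sequences, divides the sample into $2^N$ families of blocks, discards all families but one, and verifies three limit relations for the last. Blocks can be avoided by Stein's method [8] or by Lindeberg's method [9]. The closest work of this kind is El Machkouri's theorem on density estimation [10], which was carried over to finite-dimensional regression in [11]. The argument in [10] expands test functions against a Gaussian field and then treats the linear terms, the quadratic terms, and the remainders separately.

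Our proof compares the characteristic function of the sum directly with that of independent copies. No blocks or Gaussian field are introduced, and the limiting variance is computed at a single site. The comparison joins two known ideas:

- Telescoping a product twice underlies Nakhapetyan's lemma [12], which [5] applies to blocks. Related comparisons are Newman's inequality [13] and the dependent Lindeberg lemma of [14], which is applied there without blocks to kernel density estimates for time series.
- Ordering sites by their distance from the current site comes from [9, 10].

For bounded responses, this comparison is the only step involving dependence. The proof in [5] treats the responses as bounded, for instance in deriving its (105), although the theorem does not assume this. The usual remedy is a mixing rate that depends on the order of the available moments [2, 7]. We keep the original moment order by using the independence of the errors, which is part of the model. This takes one more lemma, based on a decomposition into level sets as in [15]. We have not seen that lemma or our counterexample elsewhere.

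The statement in [5] cannot be proved word for word, because it is false as printed. Sections 2 and 3 give the model, the hypotheses, and the necessary clarifications. Section 4 states the theorem under the condition $\gamma\ge N(a+1)-1$, and Section 5 shows that this condition cannot be relaxed. The proofs are in Section 6.

## 2. The Spatial Model and the Estimator

Let $Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i},\delta_{\mathbf i})$, $\mathbf i\in\mathbb Z^N$, be a strictly stationary field with values in $\mathscr E\times\mathbb R\times\{0,1\}$, where $(\mathscr E,d)$ is a separable semimetric space. The model is

$$Y_{\mathbf i}=m(X_{\mathbf i})+\varepsilon_{\mathbf i},\qquad \mathbb E(\varepsilon_{\mathbf i}\mid X_{\mathbf i})=0,\tag{1}$$

with i.i.d. errors $\varepsilon_{\mathbf i}$. The errors need not be independent of the regressors. The response is observed when $\delta_{\mathbf i}=1$, and the MAR condition is

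$$\mathbb P(\delta_{\mathbf i}=1\mid X_{\mathbf i},Y_{\mathbf i})=\pi(X_{\mathbf i}).\tag{2}$$

The sample is indexed by $\mathcal I_{\mathbf n}=\prod_{l=1}^N\{1,\dots,n_l\}$, which has $\widehat{\mathbf n}=n_1\cdots n_N$ sites. Limits are taken as $\min_l n_l\to\infty$, and unmarked sums run over $\mathcal I_{\mathbf n}$. Fix $x\in\mathscr E$. For a kernel $K$ and a bandwidth $h=h_{\mathbf n}$, put

$$K_{\mathbf i}=K\big(d(x,X_{\mathbf i})/h\big),\qquad w_{\mathbf i}=\delta_{\mathbf i}K_{\mathbf i},\qquad \widetilde m_{\mathbf n}(x)=\frac{\sum w_{\mathbf i}Y_{\mathbf i}}{\sum w_{\mathbf i}},\tag{3}$$

with $0/0=0$.

For a finite set $E$ of sites, let $\mathfrak B(E)=\sigma(Z_{\mathbf i}:\mathbf i\in E)$. Write $\alpha(\mathcal F,\mathcal G)=\sup_{A\in\mathcal F,B\in\mathcal G}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$. The mixing assumptions [5, (7)–(9)] are

$$\alpha\big(\mathfrak B(E),\mathfrak B(E')\big)\le C\min(\operatorname{Card}E,\operatorname{Card}E')\,\varphi\big(\operatorname{dist}(E,E')\big),\tag{4}$$

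$$\sum_{r=1}^\infty r^\gamma\varphi(r)<\infty,\tag{5}$$

where the distance is Euclidean.

## 3. Notation and Hypotheses

Let $B(x,h)$ be the open ball and $\phi_x(h)=\mathbb P(X_{\mathbf 0}\in B(x,h))$. We abbreviate $\phi=\phi_x(h)$ and $I_{\mathbf i}=\mathbf 1\{X_{\mathbf i}\in B(x,h)\}$. The hypotheses are numbered as in [5].

**(H1)** For some $1<a<\gamma/N$, we have $\sup_{\mathbf i\ne\mathbf j}\mathbb E(I_{\mathbf i}I_{\mathbf j})\le C\phi^{1+1/a}$.

**(H2)** $K$ vanishes on $[1,\infty)$ and is differentiable on $[0,1]$, where $K'$ lies between two negative constants.

**(H3)** $|m(u)-m(v)|\le C\,d(u,v)^\kappa$ for some $\kappa>0$ and all $u,v$.

**(H4)** $\phi_x(h)=\tau(x)f(h)+o(f(h))$, with $\tau(x)>0$.

**(H5)** $h\to0$, and $\phi_x(th)/\phi_x(h)\to\beta_x(t)$ for each $t\in[0,1]$.

**(H6)** $\mathbb E|Y_{\mathbf 0}|^{2+\epsilon}<\infty$ for some $\epsilon>0$. On a fixed neighborhood of $(x,x)$, $\mathbb E(|Y_{\mathbf i}Y_{\mathbf j}|\mid X_{\mathbf i},X_{\mathbf j})\le C$ for all $\mathbf i\ne\mathbf j$.

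**(H7)** For some $s>2$, the functions $V_2(u)=\operatorname{Var}(Y_{\mathbf 0}\mid X_{\mathbf 0}=u)$ and $V_s(u)=\mathbb E(|Y_{\mathbf 0}-m(x)|^s\mid X_{\mathbf 0}=u)$ are continuous at $x$.

**(H8)** $\pi$ is continuous at $x$.

**(H9)** $\phi\ge\widehat{\mathbf n}^{(\theta-1)/(2N+1)}$ for some $\theta\in(N/\gamma,1)$.

Define

$$\beta_k=-\int_0^1(K^k)'(t)\,\beta_x(t)\,dt,\qquad k=1,2.\tag{6}$$

Throughout, $0<\phi\to0$, $\pi(x)>0$, and $\beta_1>0$. These conventions are implicit in [5], where the variance formula divides by $\pi(x)\beta_1^2$ and the proof lets $\phi^{-1/(Na)}\to\infty$. We also use the condition

$$\gamma\ge N(a+1)-1.\tag{7}$$

*Comments on the hypotheses.*

(i) For $N=1$, (7) follows from (H1). In [5, (63)–(64)], the convergence of $\sum_{\mathbf j\in\mathbb Z^N}\|\mathbf j\|^{Na}\varphi(\|\mathbf j\|)$ is deduced from (5). That deduction needs (7), since the number of sites at distance about $r$ is of order $r^{N-1}$. Proposition 6 shows that the theorem itself needs (7).

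(ii) The joint law of the $\delta_{\mathbf i}$ is left unspecified in [5], and we include them in the mixing field. Some such assumption is necessary. If one independent fair coin determines every $\delta_{\mathbf i}$, then (2) holds, yet with probability $1/2$ no response is ever observed.

(iii) The product condition is printed in [5] as $\mathbb E[Y_{\mathbf i}Y_{\mathbf j}\mid X_{\mathbf i},X_{\mathbf j}]<\infty$. Taken literally, this holds for every square-integrable response. In (H6) we give it its customary meaning, a uniform bound on the absolute moment. The further bound [5, (H6)(i)] is not needed.

(iv) A remark in [5] proposes the factor $(\operatorname{Card}E+\operatorname{Card}E'+1)^\lambda$ as an alternative in (4). The proof there uses (4), and so do our theorems. Remark 7 covers the alternative when the responses and indicators are conditionally independent across sites.

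## 4. Theoretical Results

The centering term of [5] is

$$B_{\mathbf n}(x)=\frac{\mathbb E(w_{\mathbf 0}Y_{\mathbf 0})}{\mathbb Ew_{\mathbf 0}}-m(x).\tag{8}$$

**Theorem 1.** *In the setting of Sections 2 and 3, assume (H1)–(H3), (H5)–(H8), (7), and $\widehat{\mathbf n}\phi\to\infty$. Then*

$$\sqrt{\widehat{\mathbf n}\phi/\log\widehat{\mathbf n}}\;\big(\widetilde m_{\mathbf n}(x)-m(x)-B_{\mathbf n}(x)\big)\xrightarrow{P}0.$$

*The term $B_{\mathbf n}(x)$ may be omitted if $\widehat{\mathbf n}h^{2\kappa}\phi/\log\widehat{\mathbf n}\to0$.*

This follows from the main result.

**Theorem 2.** *In the same setting, assume (H1)–(H3), (H5)–(H8), (7), and $\widehat{\mathbf n}\phi\to\infty$. Then*

$$\sqrt{\widehat{\mathbf n}\phi}\,\big(\widetilde m_{\mathbf n}(x)-m(x)-B_{\mathbf n}(x)\big)\xrightarrow{D}\mathcal N\big(0,\sigma^2(x)\big),\qquad \sigma^2(x)=\frac{\beta_2V_2(x)}{\beta_1^2\pi(x)}.\tag{9}$$

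*If also $\widehat{\mathbf n}h^{2\kappa}\phi\to0$, then*

$$\sqrt{\widehat{\mathbf n}\phi}\,\big(\widetilde m_{\mathbf n}(x)-m(x)\big)\xrightarrow{D}\mathcal N\big(0,\sigma^2(x)\big).\tag{10}$$

*Under (H4), the normalization $\sqrt{\widehat{\mathbf n}f(h)}$ gives the limiting variance $\sigma^2(x)/\tau(x)$.*

Two slips in the conclusion of [5, Theorem 2] are corrected here. The absolute value printed there must be removed, since a nondegenerate normal limit takes both signs. The variance printed there is $\sigma^2(x)/\tau(x)$, which belongs to the normalization by $f(h)$. We need neither (H9) nor the assumption of [5] that the sides $n_l$ are comparable.

The proof starts from the identity, valid when $D_{\mathbf n}>0$,

$$\sqrt{\widehat{\mathbf n}\phi}\,\big(\widetilde m_{\mathbf n}(x)-m(x)-B_{\mathbf n}(x)\big)=\frac{(\widehat{\mathbf n}\phi)^{-1/2}\sum W_{\mathbf i}}{D_{\mathbf n}},\tag{11}$$

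where $D_{\mathbf n}=(\widehat{\mathbf n}\phi)^{-1}\sum w_{\mathbf i}$ and $W_{\mathbf i}=w_{\mathbf i}(Y_{\mathbf i}-m(x)-B_{\mathbf n}(x))$. By (8), $\mathbb EW_{\mathbf i}=0$. The following lemmas hold under the assumptions of Theorem 2. The first concerns a single site.

**Lemma 3.** *We have $\mathbb E(w_{\mathbf 0}\varepsilon_{\mathbf 0})=0$, $B_{\mathbf n}(x)=O(h^\kappa)$, and*

$$\phi^{-1}\mathbb Ew_{\mathbf 0}\to\beta_1\pi(x),\qquad \phi^{-1}\mathbb E(w_{\mathbf 0}^2\varepsilon_{\mathbf 0}^2)\to v:=\beta_2\pi(x)V_2(x).$$

The second replaces the blocking method. For $r>0$, let $\alpha(r)$ be the supremum of $\alpha(\sigma(Z_{\mathbf 0}),\mathfrak B(E))$ over finite sets $E$ at distance at least $r$ from $\mathbf 0$. Set

$$\Delta=\sum_{\mathbf j\in\mathbb Z^N\setminus\{\mathbf 0\}}\min\big(\phi^{1+1/a},\alpha(\|\mathbf j\|)\big).$$

**Lemma 4.** *We have $\Delta=o(\phi)$. If $\xi_{\mathbf j}=g(Z_{\mathbf j})$ is real and $|\xi_{\mathbf j}|\le cI_{\mathbf j}$, where $g$ and $c$ may depend on $\mathbf n$, then*

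$$\operatorname{Var}\Big(\sum\xi_{\mathbf j}\Big)\le Cc^2\,\widehat{\mathbf n}\phi,\tag{12}$$

$$\Big|\mathbb Ee^{\mathrm i\sum\xi_{\mathbf j}}-\big(\mathbb Ee^{\mathrm i\xi_{\mathbf 0}}\big)^{\widehat{\mathbf n}}\Big|\le Cc^2\,\widehat{\mathbf n}\Delta.\tag{13}$$

The third removes large errors. It is trivial when the response is bounded.

**Lemma 5.** *Let $T=T_{\mathbf n}\to\infty$ and $R_{\mathbf i}=w_{\mathbf i}\operatorname{sgn}(\varepsilon_{\mathbf i})(|\varepsilon_{\mathbf i}|-T)_+$. Then $\operatorname{Var}(\sum R_{\mathbf i})=o(\widehat{\mathbf n}\phi)$.*

## 5. An Example on the Mixing Rate

The next result is not used in proving the theorems. It shows that (7) excludes only exponents for which (9) can fail.

**Proposition 6.** *Let $a>1$ and $Na<\gamma<N(a+1)-1$. There are a model and bandwidths satisfying (1)–(5), (H1)–(H9), the conventions of Section 3, and $\widehat{\mathbf n}\phi\to\infty$, for which the left side of (9) is not tight. In this model the responses are bounded, none is missing, and the errors are independent of the regressors.*

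The construction moves all the regressors in certain rare cubes close to $x$. Choose $\rho>1$ and $\kappa\in(0,1)$ with

$$N\rho>\gamma+1,\qquad \rho(1+2\kappa a)<a+1.\tag{14}$$

This is possible because $1<(\gamma+1)/N<a+1$. For $k\ge1$, put

$$M_k=2^{kN},\qquad p_k=M_k^{-\rho-1},\qquad x_k=M_k^{-\rho a/(a+1)}.$$

Call each lattice translate of $\{1,\dots,2^k\}^N$ a $k$-cube. Declare each $k$-cube active with probability $p_k$, independently over all cubes and all $k$. A given site lies in an active $k$-cube with probability at most

$$M_kp_k=M_k^{-\rho}=x_k^{1+1/a}.\tag{15}$$

Almost surely this happens for only finitely many $k$. Let $\Lambda_{\mathbf i}=x_k$ for the largest such $k$, and let $\Lambda_{\mathbf i}=1$ if there is none.

Take uniform variables $U_{\mathbf i}$ on $[0,1]$ and fair signs $\varepsilon_{\mathbf i}$, independent of each other and of the cubes. On $\mathscr E=[0,1]$, set

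$$X_{\mathbf i}=\Lambda_{\mathbf i}U_{\mathbf i},\qquad Y_{\mathbf i}=X_{\mathbf i}^\kappa+\varepsilon_{\mathbf i},\qquad \delta_{\mathbf i}=1,\qquad x=0,\qquad K(t)=(1-t)_+.$$

## 6. Proofs of the Results

Below, $\mathbf n$ is large, and $C$ denotes constants depending only on the model, $K$, and $x$. We write $\operatorname{Cov}(U,V)=\mathbb E(UV)-\mathbb EU\,\mathbb EV$, also for complex variables. The only external fact about mixing used for the theorems is the elementary inequality [16]

$$|\operatorname{Cov}(U,V)|\le16\,\alpha\big(\sigma(U),\sigma(V)\big)\|U\|_\infty\|V\|_\infty.\tag{16}$$

We first record two consequences of the hypotheses. For an integer $r\ge1$, adding the site $(r,0,\dots,0)$ to $E$ in the definition of $\alpha(r)$ shows that $\alpha(r)\le C\varphi(r)$. Since $\alpha$ is nonincreasing, $r^{\gamma+1}\alpha(r)\le C\sum_{r/2\le i\le r}i^\gamma\varphi(i)\to0$. Hence, by (7),

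$$\alpha(r)=o\big(r^{-N(a+1)}\big).\tag{17}$$

After decreasing $s>2$ if necessary, (H3), (H6), (H7), and Jensen's inequality give

$$\mathbb E|\varepsilon_{\mathbf 0}|^s\le C,\qquad \mathbb E\big(|\varepsilon_{\mathbf 0}|^sI_{\mathbf 0}\big)\le C\phi.\tag{18}$$

Note also that $0\le w_{\mathbf i}\le CI_{\mathbf i}$.

*Proof (Lemma 3).* By (H2), (H5), and dominated convergence,

$$\frac{\mathbb EK_{\mathbf 0}^k}{\phi}=-\int_0^1(K^k)'(t)\frac{\phi_x(th)}{\phi_x(h)}\,dt\to\beta_k.$$

By (1) and (2), the conditional means of $w_{\mathbf 0}$, $w_{\mathbf 0}\varepsilon_{\mathbf 0}$, and $w_{\mathbf 0}^2\varepsilon_{\mathbf 0}^2$ given $X_{\mathbf 0}$ are $K_{\mathbf 0}\pi(X_{\mathbf 0})$, $0$, and $K_{\mathbf 0}^2\pi(X_{\mathbf 0})V_2(X_{\mathbf 0})$. The two limits follow from (H7) and (H8). Finally, $B_{\mathbf n}(x)=\mathbb E[w_{\mathbf 0}(m(X_{\mathbf 0})-m(x))]/\mathbb Ew_{\mathbf 0}$, which is $O(h^\kappa)$ by (H3). □

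*Proof (Lemma 4).* Fix $\eta>0$ and split the sum defining $\Delta$ at $\|\mathbf j\|^N=\eta\phi^{-1/a}$. The near sites contribute at most $C\eta\phi$. By (17), the others contribute $o((\eta\phi^{-1/a})^{-a})=o(\phi)$. Since $\eta$ is arbitrary, $\Delta=o(\phi)$.

Let $\mathbf i\ne\mathbf j$. Suppose that $U$ is a function of $Z_{\mathbf i}$ with $|U|\le cI_{\mathbf i}$. Suppose that $|V|\le cI_{\mathbf j}$ and that $V$ depends on finitely many sites, none closer to $\mathbf i$ than $\mathbf j$ is. Then (H1), the bound $\phi^2\le\phi^{1+1/a}$, and (16) give

$$|\operatorname{Cov}(U,V)|\le Cc^2\min\big(\phi^{1+1/a},\alpha(\|\mathbf i-\mathbf j\|)\big).\tag{19}$$

Taking $U=\xi_{\mathbf i}$ and $V=\xi_{\mathbf j}$ bounds the variance by $Cc^2\widehat{\mathbf n}(\phi+\Delta)$. This proves (12).

For (13), number the sites $1,\dots,\widehat{\mathbf n}$ in any way and put $z_k=e^{\mathrm i\xi_k}$. Then $|z_k|=1$ and $|z_k-1|\le cI_k$. Telescoping gives

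$$\mathbb E\prod_kz_k-\prod_k\mathbb Ez_k=\sum_k\operatorname{Cov}\Big(z_k-1,\ \prod_{j<k}z_j-1\Big)\prod_{l>k}\mathbb Ez_l.\tag{20}$$

For fixed $k$, list the earlier sites as $j_1,\dots,j_{k-1}$ in order of nondecreasing distance from site $k$. Telescoping again gives

$$\prod_{j<k}z_j-1=\sum_{r=1}^{k-1}(z_{j_r}-1)\prod_{q=r+1}^{k-1}z_{j_q}.$$

The $r$th term has modulus at most $cI_{j_r}$ and involves no site closer to $k$ than $j_r$. So (19) applies to it, and each covariance in (20) has modulus at most $Cc^2\Delta$. Summing over $k$ proves (13). □

*Proof (Lemma 5).* Put $\zeta_{\mathbf i}(u)=w_{\mathbf i}\operatorname{sgn}(\varepsilon_{\mathbf i})\mathbf 1\{|\varepsilon_{\mathbf i}|>u\}$ and $b=(s-2)/(a+1)$. We show that, uniformly in large $u$ and $\mathbf n$,

$$\sum_{\mathbf j\in\mathbb Z^N}\big|\operatorname{Cov}(\zeta_{\mathbf 0}(u),\zeta_{\mathbf j}(u))\big|\le C\phi\,u^{-2-b}\log^2u.\tag{21}$$

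This suffices. Indeed, $R_{\mathbf i}=\int_T^\infty\zeta_{\mathbf i}(u)\,du$, so Minkowski's inequality gives

$$\operatorname{Var}\Big(\sum R_{\mathbf i}\Big)^{1/2}\le C\sqrt{\widehat{\mathbf n}\phi}\int_T^\infty u^{-1-b/2}\log u\,du=o\big(\sqrt{\widehat{\mathbf n}\phi}\big).$$

Fix $u$, drop it from $\zeta_{\mathbf i}(u)$, and set $p=u^{-s}$ and $L=\phi^{-1/a}u^{-b}$. The choice of $b$ gives

$$\phi p\le pL^{-a}=L\phi^{1+1/a}u^{-2}=\phi u^{-2-b}.\tag{22}$$

By (18), $\mathbb P(|\varepsilon_{\mathbf 0}|>u)\le Cp$ and $\mathbb E|\zeta_{\mathbf 0}|\le C\phi p$. Since $|\zeta_{\mathbf 0}|\le C$, the term $\mathbf j=\mathbf 0$ of (21) is at most $C\phi p$.

*Near sites.* As $m$ is bounded near $x$, we have $|\zeta_{\mathbf j}|\le CI_{\mathbf j}|Y_{\mathbf j}|/u$ for large $u$. For $\mathbf j\ne\mathbf 0$, (H1) and (H6) therefore give

$$|\operatorname{Cov}(\zeta_{\mathbf 0},\zeta_{\mathbf j})|\le C\phi^{1+1/a}u^{-2}+C(\phi p)^2\le C\phi^{1+1/a}u^{-2}.$$

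At most $CL$ sites satisfy $0<\|\mathbf j\|^N<L$. By (22), they contribute at most $C\phi u^{-2-b}$.

*Far sites.* For $M\in\{L,2L,4L,\dots\}$, the shell $J=\{\mathbf j:M\le\|\mathbf j\|^N<2M\}$ has at most $CM$ sites. Its contribution to (21) equals $\operatorname{Cov}(\zeta_{\mathbf 0},H)$, where $H=\sum_{\mathbf j\in J}\pm\zeta_{\mathbf j}$ with suitable deterministic signs. We have $|H|\le C\sum_{\mathbf j\in J}\mathbf 1\{|\varepsilon_{\mathbf j}|>u\}$. The errors are independent, so

$$\mathbb Ee^{|H|}\le(1+Cp)^{CM}\le e^{C_0Mp}$$

for a constant $C_0$. Let $H'$ be $H$ clipped to $[-\ell,\ell]$, where $\ell=(C_0+a)Mp+(a+1)\log(1/p)$. Using $y_+\le e^y$, and then $e^{-y}\le1/y$ for $y>0$, we get

$$\mathbb E|H-H'|\le e^{C_0Mp-\ell}=e^{-aMp}p^{a+1}\le pM^{-a}.$$

The covariance of $\zeta_{\mathbf 0}$ and $H'$ is at most $C\ell M^{-a-1}$ by (16) and (17). It is also at most $2\ell\,\mathbb E|\zeta_{\mathbf 0}|$. Thus

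$$\operatorname{Cov}(\zeta_{\mathbf 0},H)\le CpM^{-a}+C\ell\min(M^{-a-1},\phi p).$$

If $Mp\ge1$, then $\ell\le CMp\log u$, and the last term is at most $CpM^{-a}\log u$. If $Mp<1$, it is at most $C\phi p\log u$. The second case occurs for $O(\log u)$ shells, because $L\ge u^{-b}$. The far sites therefore contribute at most $C(pL^{-a}+\phi p)\log^2u$, and (22) gives (21). □

*Proof (Theorem 2).* Lemma 3 and (12) give $\mathbb ED_{\mathbf n}\to\beta_1\pi(x)$ and $\operatorname{Var}D_{\mathbf n}\le C/(\widehat{\mathbf n}\phi)$. Hence $D_{\mathbf n}\to\beta_1\pi(x)>0$ in probability.

Let $T\to\infty$ so slowly that $T^2\Delta/\phi\to0$ and $T^2/(\widehat{\mathbf n}\phi)\to0$. Put $\xi_{\mathbf i}=(W_{\mathbf i}-R_{\mathbf i})/\sqrt{\widehat{\mathbf n}\phi}$. By (H3) and Lemma 3, $|W_{\mathbf i}-w_{\mathbf i}\varepsilon_{\mathbf i}|\le Ch^\kappa I_{\mathbf i}$. Together with (18), this yields

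$$|\xi_{\mathbf i}|\le\frac{CT}{\sqrt{\widehat{\mathbf n}\phi}}\,I_{\mathbf i},\qquad \mathbb E(W_{\mathbf 0}-R_{\mathbf 0}-w_{\mathbf 0}\varepsilon_{\mathbf 0})^2\le C\phi\,(h^{2\kappa}+T^{2-s})=o(\phi).$$

Thus $\|\xi_{\mathbf 0}\|_\infty\to0$ and, by Lemma 3, $\widehat{\mathbf n}\operatorname{Var}\xi_{\mathbf 0}\to v$. For fixed real $t$, Taylor's formula gives

$$\mathbb Ee^{\mathrm it(\xi_{\mathbf 0}-\mathbb E\xi_{\mathbf 0})}=1-\frac{t^2v+o(1)}{2\widehat{\mathbf n}}.$$

Apply (13) to $t\xi_{\mathbf j}$. Centering multiplies both terms of the difference by the same number of modulus one, so

$$\mathbb Ee^{\mathrm it\sum(\xi_{\mathbf j}-\mathbb E\xi_{\mathbf j})}=\Big(1-\frac{t^2v+o(1)}{2\widehat{\mathbf n}}\Big)^{\widehat{\mathbf n}}+O\Big(\frac{t^2T^2\Delta}{\phi}\Big)\to e^{-t^2v/2}.$$

Since $\mathbb EW_{\mathbf i}=0$, Lemma 5 now gives

$$\frac{\sum W_{\mathbf i}}{\sqrt{\widehat{\mathbf n}\phi}}=\sum(\xi_{\mathbf i}-\mathbb E\xi_{\mathbf i})+\frac{\sum(R_{\mathbf i}-\mathbb ER_{\mathbf i})}{\sqrt{\widehat{\mathbf n}\phi}}\xrightarrow{D}\mathcal N(0,v).$$

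Slutsky's theorem and (11) prove (9), because $v/(\beta_1\pi(x))^2=\sigma^2(x)$. The bound $B_{\mathbf n}(x)=O(h^\kappa)$ gives (10). Under (H4), $f(h)/\phi\to1/\tau(x)$, which gives the last assertion. □

*Proof (Theorem 1).* Divide (9) by $\sqrt{\log\widehat{\mathbf n}}$ and use $B_{\mathbf n}(x)=O(h^\kappa)$. □

The theorems are now proved. The rest of this section concerns their scope.

**Remark 7.** The estimate [5, (58)] factorizes a conditional expectation over two sites. This suggests an additional assumption: given all the regressors, the pairs $(Y_{\mathbf i},\delta_{\mathbf i})$ are independent, each with a law depending only on its own $X_{\mathbf i}$. Theorem 2 does not need it. If it is adopted together with (H9), the minimum in (4) may be replaced by any function of the two cardinalities, and (10) no longer requires (7).

To see this, restrict $E$ to single sites in the definition of $\alpha(r)$. We still have $\alpha(r)=o(r^{-\gamma-1})$, with $\gamma>N$. Sums of uniformly bounded functions of $Z_{\mathbf i}$ therefore have variance $O(\widehat{\mathbf n})$, which is $o(\widehat{\mathbf n}^2\phi^2)$ by (H9). Hence, in probability,

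$$D_{\mathbf n}\to\beta_1\pi(x),\qquad (\widehat{\mathbf n}\phi)^{-1}\sum K_{\mathbf i}^2\pi(X_{\mathbf i})V_2(X_{\mathbf i})\to v.$$

The second quantity is the conditional variance of $(\widehat{\mathbf n}\phi)^{-1/2}\sum w_{\mathbf i}\varepsilon_{\mathbf i}$. The conditional Lyapunov sum of order $s$ has mean $O((\widehat{\mathbf n}\phi)^{1-s/2})$ by (18). Lyapunov's theorem, applied conditionally, gives the limit $\mathcal N(0,v)$. The remaining part of $\widetilde m_{\mathbf n}(x)-m(x)$ is $O(h^\kappa)$ when $D_{\mathbf n}>0$, which proves (10). If (7) holds, then (9) follows too: inequality (12) uses only pairs of sites, and it bounds the variance of the centered sum $\sum(W_{\mathbf i}-w_{\mathbf i}\varepsilon_{\mathbf i})$ by $Ch^{2\kappa}\widehat{\mathbf n}\phi$.

*Proof (Proposition 6).* We use the following special case of Bolthausen's theorem [8]. Suppose that a bounded, centered, stationary real field satisfies (4) with $\varphi(r)=O(r^{-N\rho})$, where $\rho>1$. Then its covariances are absolutely summable. If their sum $v_*$ is positive, its sums over growing cubes, divided by $\sqrt{\widehat{\mathbf n}}$, converge in law to $\mathcal N(0,v_*)$.

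*The hypotheses.* The density of $X_{\mathbf 0}$ at $y\in[0,1)$ is $\mathbb E(\Lambda_{\mathbf 0}^{-1}\mathbf 1\{y<\Lambda_{\mathbf 0}\})$. It lies between $\mathbb P(\Lambda_{\mathbf 0}=1)>0$ and $\tau:=\mathbb E\Lambda_{\mathbf 0}^{-1}$, which is finite by (15). It tends to $\tau$ as $y\to0$. Thus $\phi\sim\tau h$, $\beta_x(t)=t$, and $\beta_1=1/2$.

For any ball $B$ of radius $h\le1$ and any $\mathbf i\ne\mathbf j$, conditioning on the cubes and using the Cauchy–Schwarz inequality gives

$$\mathbb P(X_{\mathbf i},X_{\mathbf j}\in B)\le\mathbb E\big[\min(1,2h/\Lambda_{\mathbf 0})^2\big]\le4h^2+\sum_{k\ge1}x_k^{1+1/a}\min(1,2h/x_k)^2\le Ch^{1+1/a}.$$

So (H1) holds, even uniformly in the center. Hypotheses (H2)–(H8) are now immediate for any bandwidths tending to zero.

Let $E,E'$ be at distance $r\ge1$, with $\operatorname{Card}E\le\operatorname{Card}E'$. Recompute the variables on $E$, ignoring every cube that meets $E'$. The new variables are independent of $\mathfrak B(E')$. A $k$-cube meeting both sets has $2^k\ge r/\sqrt N$. By (15), the new variables therefore differ from the old ones with probability at most $C\operatorname{Card}(E)\,r^{-N\rho}$. This gives (4) with $\varphi(r)=(1+r)^{-N\rho}$, and (5) follows from (14).

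*Failure of tightness.* As $h\to0$, we have $B_{\mathbf n}(0)\sim c_\kappa h^\kappa$, where $c_\kappa=2\int_0^1t^\kappa(1-t)\,dt$. Choose $A\ge2$ with $A^{-\kappa}<c_\kappa$. Hold $h=Ax_k$ fixed, with $k$ large. Below, $c$ denotes positive constants independent of $k$.

On an active $k$-cube $Q$ we have $X_{\mathbf i}\le h/A$, so $\mathbb E(W_{\mathbf i}\mid Q\text{ active})\le-ch^\kappa$ for $\mathbf i\in Q$. For $\mathbf i\notin Q$, the variable $W_{\mathbf i}$ is independent of the state of $Q$. Hence, for $Q\subset\mathcal I_{\mathbf n}$,

$$\Big|\operatorname{Cov}\Big(\sum W_{\mathbf i},\mathbf 1\{Q\text{ active}\}\Big)\Big|\ge c\,p_kM_kh^\kappa.$$

There are $\widehat{\mathbf n}(1+o(1))$ such cubes. Their indicators are independent and have variance at most $p_k$. Bessel's inequality gives

$$v_k:=\lim_{\mathbf n}\widehat{\mathbf n}^{-1}\operatorname{Var}\Big(\sum W_{\mathbf i}\Big)\ge c\,p_kM_k^2h^{2\kappa}.$$

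Summability of covariances also gives $D_{\mathbf n}\to\mathbb EK_{\mathbf 0}/\phi$ in probability. By Bolthausen's theorem, along $\mathbf n=(n,\dots,n)$ the statistic (11) converges to $\mathcal N(0,\sigma_k^2)$, where

$$\sigma_k^2=\frac{\phi\,v_k}{(\mathbb EK_{\mathbf 0})^2}\ge c\,M_k^{1-\rho}x_k^{2\kappa-1}=c\,M_k^{1-\rho(1+2\kappa a)/(a+1)}.$$

By (14), $\sigma_k\to\infty$.

Choose strictly increasing integers $L_k$ with $\phi_0(Ax_k)\ge1/\log L_k$. Take them so large that, for $n=L_k$ and $h=Ax_k$, the statistic exceeds $\sigma_k$ in absolute value with probability at least $1/4$. Set $h_{\mathbf n}=Ax_k$ when $L_k\le\min_ln_l<L_{k+1}$. Then $h_{\mathbf n}\to0$ and $\phi\ge1/\log\widehat{\mathbf n}$, so (H9) holds for large $\mathbf n$ and $\widehat{\mathbf n}\phi\to\infty$. The statistic is not tight. □

## 7. Conclusion

Under the hypotheses as made precise in Section 3, the asymptotic normality of the estimator follows from a computation at one site, a comparison with independent copies, and a bound on large errors. The only bandwidth conditions needed for (9) are (H5), $\phi\to0$, and $\widehat{\mathbf n}\phi\to\infty$. Among the exponents allowed in [5], this limit holds in general exactly when $\gamma\ge N(a+1)-1$. The alternative cardinality factor mentioned in [5] has been treated only under conditional independence.
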